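# The Number of Projections in Conical Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each iteration of Gonzaga's conical projection method computes a projection matrix, updates a lower bound for the optimal value, and lets an arbitrary internal algorithm reduce Karmarkar's potential function. We study how many projections the best internal algorithm needs. For each large $n$ we construct one linear program with $n$ variables, and a starting point and bound with gap at most 2, for which an error of $2^{-L}$, $48\le L\le n$, costs $\Omega(\sqrt n\,L)$ projections. This holds for every internal algorithm, even one that knows the optimal solution. On problems with compact feasible set and normalized cost, nearly exact minimization of the potential attains this order. A second example allows any update justified by the relaxed problem from which the lower bounds are taken. It requires $\Omega(\sqrt{nL}/\log n)$ projections for $48\le L\le n^{1/3}$.

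Keywords: conical projection methods, Karmarkar's algorithm, linear programming, worst-case complexity

## 1. Introduction

The expensive operation in Karmarkar's algorithm [10] is the computation of a projection matrix. Gonzaga [9] observed that one matrix can serve many descent steps. His master algorithm rescales the problem and updates a lower bound by a rule equivalent to that of Todd and Burrell [12]. It then hands the potential function to any non-linear programming method. His analysis uses only the first line search, and he ends by asking how far the number of projections can be reduced.

In this paper we find the worst-case order of this number. It is $\sqrt n\,L$ for $n$ variables and accuracy $2^{-L}$, in the range $48\le L\le n$. Here $L$ measures accuracy and is not the input length. The main part is the lower estimate, which assumes only that the internal algorithm returns a positive feasible point and does not increase the potential.

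The earlier lower estimates known to us restrict the motion of the iterates. Anstreicher [3] and Powell [11] treat Karmarkar's direction, and Powell obtains order $n$ iterations on a polygon. Bertsimas and Luo [5] prove tightness of the square-root bound for several specific potential reduction methods. Todd and Ye [13] obtain order $n^{1/3}$ for long-step primal-dual methods. The results in [1], [2], [7] concern trajectories in a neighborhood of the central path. None of these covers an internal algorithm that may jump anywhere in a level set of the potential.

We borrow the use of polygons from [11], repeated constraints from [7], and the counting of straight pieces from [1], [2]. What is new is that the dual estimates are confined to a thin curved layer at *every* scaling point where they are feasible, however far that point is from the central path.

Section 2 describes the class of algorithms, and section 3 presents the main example. Section 4 proves the matching upper estimate, whose order is already known for other projective methods [8]. Section 5 shows that a more generous use of the relaxed problem still leaves $\Omega(\sqrt{nL}/\log n)$ projections, for $48\le L\le n^{1/3}$.

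## 2. The problem and the algorithm

We use the format of [9]:

$$\text{minimize } c'x\quad\text{subject to}\quad Ax=0,\quad a'x=1,\quad x\ge0, \tag{P}$$

where $x\in R^n$. Let $S$ be the feasible set, assumed compact, and let $v$ be the optimal value. A positive point $x^0\in S$ and a bound $v^0\le v$ are given. The cost is normalized so that

$$c'x-v^0\le2\qquad\text{for all }x\in S. \tag{1}$$

We write the potential in the multiplicative form

$$F(x,u)=\frac{(c-ua)'x}{(x_1x_2\cdots x_n)^{1/n}},$$

which is constant on rays. The vector of ones is denoted by $e$.

**The lower bounds**

Given $x>0$ on a ray through $S$, let $D=diag(x)$, let $P$ be the projection onto $Null(AD)$, and set $c_p=PDc$, $a_p=PDa$. The bounds in [9] come from the relaxed problem

$$\text{minimize } c_p'y\quad\text{subject to}\quad a_p'y=1,\quad y\ge0. \tag{2}$$

Its dual feasible set is the closed, possibly empty, interval

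$$I(x)=\{u\mid c_p-ua_p\ge0\}.$$

The value of (2) is $\max I(x)\le v$, with $\max\emptyset=-\infty$. In the language of Davis and Papp [6], $u\in I(x)$ means that $x$ is a dual certificate of $c-ua$.

2.1 *Definition*: A *run* is a sequence $(x^k,v^k)$ with $x^k\in S$, $x^k>0$, and

$$v^k\le v^{k+1}\le\max\{v^k,\ \max I(x^k)\},\qquad F(x^{k+1},v^{k+1})\le F(x^k,v^{k+1}).$$

The run is *standard* if $v^{k+1}=\max I(x^k)$ whenever $c_p-v^ka_p>0$ at $x^k$, and $v^{k+1}=v^k$ otherwise.

The standard update is algorithm 3.4 of [9]. The internal objective $g(y)$ of that paper equals $n\log F(Dy,v^{k+1})$ plus a constant on $Null(AD)$. Hence every execution of the master algorithm is a standard run, whatever its directions, line searches and stopping rule. It reaches $x^k$ after $k$ projections.

In any run $F(x^k,v^k)$ is non-increasing. In a standard run we also have

$$v^{k+1}=v^k\qquad\text{or}\qquad[v^k,v^{k+1}]\subset I(x^k). \tag{3}$$

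2.2 *Lemma*: The vector $s(u)=D^{-1}(c_p-ua_p)$ is affine in $u$, and equals $c-ua-A'\pi$ for some $\pi$. If $u\in I(x)$, then $s(u)\ge0$, and $z=D^2s(u)$ satisfies $Az=0$, $z\ge0$.

Proof: The vector $c_p-ua_p$ lies in $Null(AD)$ and differs from $D(c-ua)$ by a vector in the range of $DA'$. ∎

Both $I(x)$ and $s(u)$ depend only on the ray through $x$. In the examples it is convenient to write $q=-u$ and $q_k=-v^k$.

## 3. An example for all internal algorithms

Throughout this section $n$ exceeds a suitable absolute constant. Set

$$K=\lfloor n/4\rfloor,\qquad d=\lfloor\sqrt n/16\rfloor,\qquad h=\frac1{2d},\qquad t_i=ih\quad(-d\le i\le d).$$

The variables are $\zeta$, $\xi_0,\dots,\xi_K$, $\eta_{-d},\dots,\eta_d$ and $w_1,\dots,w_N$, where $N$ brings the total to $n$. Thus $N\ge n/2$ and $Nh^2\ge32$. The problem is

$$\begin{aligned}
\text{minimize}\quad&\textstyle\sum_l2^{-l}\xi_l\\
\text{subject to}\quad&\textstyle\sum_{l\text{ even}}\xi_l=\sum_i(1+t_i)^2\eta_i\\
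&\textstyle\sum_{l\text{ odd}}\xi_l=\sum_i(1-t_i)^2\eta_i\\
&\textstyle w_j=\sum_i\eta_i\qquad(j=1,\dots,N)\\
&\textstyle\zeta+\sum_l2^l\xi_l=1,
\end{aligned}\tag{P1}$$

with all variables non-negative. The last equation is $a'x=1$. The feasible set is compact, $0\le c'x\le1$ on it, and $v=0$ is attained at $\zeta=1$. We take $v^0=-1$, so that (1) holds. The common value of the $w_j$ is denoted by $w$.

**The dual estimates**

Let $-q\in I(x)$ and $s=s(-q)$. We index the components of $s$ by the variables. By lemma 2.2 there are multipliers $\alpha_0,\alpha_1$ such that

$$s(\xi_l)=2^{-l}+2^lq-\alpha_l,\qquad s(\eta_i)=(1+t_i)^2\alpha_0+(1-t_i)^2\alpha_1-\tau, \tag{4}$$

where $\tau=\sum_js(w_j)$ and the index of $\alpha$ is read modulo 2.

Thus $\alpha_0$ and $\alpha_1$ lie under two interlaced polygonal functions of $q$, and $\tau$ lies under a fine polygonal function of $(\alpha_0,\alpha_1)$. We shall see that the copies of $w$ push all three against their polygons. The ratio $\alpha_0/\alpha_1$ then oscillates as $q$ decreases, so the fine polygon is traversed again at every scale of $q$.

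3.1 *Lemma*: Let $T>0$ and $T\ge\tau$. With the convention $1/0=\infty$,

$$\sum_i\frac1{s(\eta_i)}\ge\frac NT,\qquad\sum_{l\text{ even}}\frac1{s(\xi_l)}\ge\frac N{36T},\qquad\sum_{l\text{ odd}}\frac1{s(\xi_l)}\ge\frac N{36T}.$$

Proof: We may assume that the slacks in the sum considered are positive. The vector $z=D^2s$ satisfies the homogeneous equations of (P1). Its $w$-components are therefore all equal to $\tau w^2/N$, and

$$\sum_is(\eta_i)\eta_i^2=\frac{\tau w^2}N.$$

By the Cauchy–Schwarz inequality,

$$w^2=\Big(\sum_i\eta_i\Big)^2\le\frac{\tau w^2}N\sum_i\frac1{s(\eta_i)},$$

which is the first assertion. Since $1/4\le(1\pm t_i)^2\le9/4$, the sums over either parity satisfy $\sum\xi_l\ge w/4$ and $\sum s(\xi_l)\xi_l^2\le9\tau w^2/(4N)$. The same inequality gives the other two assertions. ∎

For $0\le l<K$ define the *window* $W_l=\{4^{-l}\rho\mid1/2\le\rho\le3/4\}$.

3.2 *Lemma*: For every positive $x\in S$, the interval $-I(x)$ covers at most the fraction $24/d$ of any window.

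Proof: Let $q=4^{-l}\rho\in W_l$ with $-q\in I(x)$. Multiply $s,\alpha_0,\alpha_1,\tau$ by $2^l$. This preserves lemma 3.1 and the second formula in (4). The first becomes

$$s(\xi_{l+j})=2^{-j}+2^j\rho-\alpha_{l+j}.$$

From $j=0,1$ we get $\alpha_l\le1+\rho\le2$ and $\alpha_{l+1}\le\frac12+2\rho\le2$. Put $\sigma=\alpha_0+\alpha_1$. Since $s(\eta_0)\ge0$, we have $\tau\le\sigma\le4$, and lemma 3.1 applies with $T=4$.

(a) *The multipliers are almost determined by $\rho$.* The bounds on $\alpha_l,\alpha_{l+1}$ give

$$s(\xi_{l-1})\ge\tfrac38,\quad s(\xi_{l+2})\ge\tfrac34,\quad s(\xi_{l-2})\ge2,\quad s(\xi_{l+j})\ge2^{|j|-1}-2\ \ (|j|\ge3),$$

whenever these variables exist. Hence $s(\xi_{l+j})\ge2^{|j|}/8$ for $j\ne0,1$, and the reciprocals of these slacks add up to at most 12. By lemma 3.1, the reciprocal of each of the two remaining slacks is at least $N/144-12\ge N/150$. Consequently

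$$\alpha_l=1+\rho-O(1/N),\qquad\alpha_{l+1}=\tfrac12+2\rho-O(1/N),$$

with absolute constants. In particular $\sigma\ge2$, and

$$t^*:=\frac{\alpha_1-\alpha_0}\sigma=\pm\frac{2\rho-1}{6\rho+3}+O(1/N), \tag{5}$$

where the sign depends only on $l$. On $[1/2,3/4]$ the last fraction lies in $[0,1/15]$ and has derivative $12/(6\rho+3)^2>1/5$.

(b) *Some slack $s(\eta_i)$ is small.* By (4), $s(\eta_i)$ equals $\sigma(t_i-t^*)^2$ plus a term independent of $i$. Take two consecutive grid points enclosing $t^*$. Their slacks are non-negative, so the $j$-th grid point beyond them on either side has slack at least $2j^2h^2$. Let $s_{\min}=\min_is(\eta_i)$. Lemma 3.1 gives

$$\frac N4\le\frac2{s_{\min}}+\frac2{h^2}\le\frac2{s_{\min}}+\frac N{16}.$$

Therefore $s_{\min}\le32/(3N)\le h^2/3$.

(c) *The interval is short.* Let $\rho_1<\rho_2$ correspond to two points of $W_l\cap(-I(x))$. By (b), some index $i$ has $s(\eta_i)\le h^2/3$ at their midpoint. This slack is affine and non-negative on $[\rho_1,\rho_2]$, so it is at most $h^2$ at both ends.

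At either end, comparison with the grid point nearest to $t^*$ gives

$$h^2\ge s(\eta_i)\ge\sigma\big[(t_i-t^*)^2-h^2/4\big],$$

and so $|t_i-t^*|\le h$. The two values of $t^*$ thus differ by at most $2h$. By (5),

$$\rho_2-\rho_1\le10h+O(1/N)\le12h=6/d.$$

The range of $\rho$ has length $1/4$, and the result follows. ∎

**From the lower bound to the cost**

Lemma 3.2 limits the progress of $v^k$ without any reference to the potential. We now use the potential to show that the cost cannot run far ahead of $v^k$.

Define $x^0$ as follows. Set $\xi_l=2^{-l}/(8(K+2))$ for $l\ge2$, and choose $\xi_0,\xi_1\in[1/8,1/4]$ so that both parity sums equal $1/4$. Take all $\eta_i$ equal. By the symmetry of the grid, the first two equations of (P1) give the same value $w\in[1/5,1/4]$. The last equation gives $\zeta\ge1/8$.

3.3 *Lemma*: Every run from $(x^0,-1)$ satisfies $q_k\le16(c'x^k)^{1/4}$.

Proof: Let $\beta$ be the vector with components $1/(K+2)$ for $\zeta$, $2^{-l}/(K+2)$ for $\xi_l$, $1/(2d+1)$ for $\eta_i$, and 1 for $w_j$. Let $G$ be the geometric mean of its components. Since $x^0\ge\beta/8$, we have $F(x^0,-1)\le16/G$.

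For $x\in S$, apply the inequality of the means to the last equation of (P1) and to $\sum\eta_i=w$. This gives $\prod_j(x_j/\beta_j)\le w^{N+2d+1}$. By Cauchy–Schwarz, $w\le\sum\xi_l\le\sqrt{c'x}\le1$. Since $N\ge n/2$, the geometric mean of $x$ is at most $G(c'x)^{1/4}$. Hence

$$\frac{q_k}{G(c'x^k)^{1/4}}\le F(x^k,v^k)\le\frac{16}G.\qquad∎$$

3.4 *Theorem*: Let $n$ be sufficiently large and $48\le L\le n$. In every standard run for (P1) from $(x^0,-1)$,

$$c'x^k-v\le2^{-L}\qquad\text{implies}\qquad k\ge\frac{\sqrt n\,L}{14000}.$$

Proof: Let $M=\lfloor L/8\rfloor-2$, so that $L/16\le M\le K$. By lemma 3.3, $q_k\le4^{-M}$. By (3), the intervals $-I(x^0),\dots,-I(x^{k-1})$ cover $W_0,\dots,W_{M-1}$.

By lemma 3.2 none of these intervals contains a window. Each therefore meets at most two windows, and covers at most the fraction $24/d$ of each. It follows that $48k/d\ge M$. We conclude by using $d\ge\sqrt n/17$. ∎

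The theorem applies in particular when the stopping test $c'x^k-v^k\le2^{-L}$ of [9] is met.

## 4. An internal algorithm that attains the bound

Consider any problem satisfying the hypotheses of section 2. Let the internal algorithm descend until its point $y$ satisfies

$$\|diag(y)\,P\nabla g(y)\|\le1/10, \tag{6}$$

or until the corresponding point $x\in S$ has $c'x-v^{k+1}\le2^{-L}$. In the second case the master algorithm stops.

One of these tests can always be met. If $v^{k+1}<v$, the potential has a minimizer by compactness, and (6) holds near it. If $v^{k+1}=v$, then $F$ tends to zero along the segment from $x^k$ to an optimal solution.

4.1 *Lemma*: Let $\Delta_k=c'x^k-v^k$. If the points $x^k$ and $x^{k+1}$ of a standard run both result from test (6), then $\Delta_k\ge\big(1+\frac1{6\sqrt n}\big)\Delta_{k+1}$.

Proof: Let $D,P,c_p,a_p$ refer to $x=x^k$, and put $\mu=\Delta_k/n$ and $s=s(v^k)$. The vector tested in (6) in the preceding iteration has the form $D(c-v^ka-A'\pi)/\mu-e$. Projecting it onto $Null(AD)$ gives

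$$Ds=\mu(e+r),\qquad\|r\|\le0.1.$$

The same relation holds for the quantities $x^+,s^+,\mu^+,r^+$ of index $k+1$.

Since $c_p-v^ka_p=Ds\ge0.9\mu e$, the bound is raised by some $\gamma>0$ until a component vanishes. Thus $\|\gamma a_p\|\ge0.9\mu$. Put $\sigma_j=s_j^+/s_j$ and $R=\|\sigma-e\|$. From $PD(s-s^+)=\gamma a_p$ we get $1.1\mu R\ge0.9\mu$, that is, $R\ge9/11$.

By lemma 2.2, $\gamma=x'(s-s^+)=(x^+)'(s-s^+)$. Equivalently,

$$\frac\gamma\mu=\sum_j(1+r_j)(1-\sigma_j),\qquad\frac\gamma{\mu^+}=\sum_j(1+r_j^+)\Big(\frac1{\sigma_j}-1\Big).$$

The first sum is at most $1.1\sqrt n\,R$. Subtracting it from the second,

$$\frac\gamma{\mu^+}-\frac\gamma\mu=\sum_j(1+r_j^+)\frac{(\sigma_j-1)^2}{\sigma_j}+\sum_j(r_j^+-r_j)(1-\sigma_j)\ge\frac{0.9R^2}{1+R}-0.2R\ge\frac R5.$$

Division by $\gamma/\mu$ gives $\mu/\mu^+-1\ge1/(6\sqrt n)$. ∎

4.2 *Theorem*: If $S$ is compact and (1) holds, a standard run with this internal algorithm reaches $c'x^k-v^k\le2^{-L}$ after at most $6\sqrt n\,(L+1)+2$ projections.

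Proof: By (1), $\Delta_1\le2$. Apply lemma 4.1 and the inequality $\log_2(1+t)\ge t$ for $0\le t\le1$. ∎

This theorem counts projections only. It does not bound the work of the internal algorithm.

## 5. Other rules for the lower bound

The standard update ignores $I(x^k)$ when this interval lies entirely above $v^k$. If problem (2) is solved in every iteration, the bounds may jump over gaps, and the covering argument of section 3 no longer applies. We now treat arbitrary runs. The idea is that a jump uses up potential, and that the starting point has very little to spare.

### 5.1. The example

Let $n$ be large and $48\le L\le n^{1/3}$. Set

$$K=2\lfloor L/2\rfloor,\quad m=\lceil\tfrac12\log_2n\rceil,\quad b_l=2^{-l},\quad\kappa=16K/n,\quad\nu=\sqrt{K/n}\,\log n.$$

There are $K$ blocks, $i=0,\dots,K-1$. Block $i$ has variables $x_{il}^+,x_{il}^-$ for $l=0,\dots,m$. The remaining $N\ge n/2$ variables are constrained to have a common value $w$. Dropping the block index and writing $p_l=(x_l^++x_l^-)/2$, the equations of each block are

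$$p_{l-1}=b_lw+\tfrac12(x_l^+-x_l^-)\quad(1\le l\le m),\qquad p_m=b_{m+1}w. \tag{7}$$

This represents a parabola by repeated folding, a device due to Ben-Tal and Nemirovski [4] for the circle (see also [14]). Problem (P2) consists of these homogeneous equations, with

$$c'x=\sum_i(w+B_i-x_{i0}^+),\qquad a'x=2Kw+\sum_i2^ix_{i0}^+,$$

where $B_i=\sum_{l=0}^m(b_lp_{il}-b_{l+1}^2w)$.

Backward induction in (7) shows that non-negative solutions satisfy

$$p_l\le b_lw,\qquad x_l^\pm\le2b_lw. \tag{8}$$

In particular $S$ is compact. **In the rest of this section each ray is represented by its point with $w=1$**, so its cost in (P2) is $c'x/a'x$.

For $l\ge1$, (7) gives $x_l^\pm=p_l\pm(p_{l-1}-b_l)$. Summing the products $x_l^+x_l^-$, we obtain

$$B=p_0^2+\sum_{l=1}^mx_l^+x_l^-\ \ge\ (x_0^+/2)^2. \tag{9}$$

Minimizing over each $x_{i0}^+\ge0$ then gives, for $q\ge0$,

$$(c+qa)'x\ge\phi(q):=2Kq+\sum_i\big[1-(1-2^iq)_+^2\big], \tag{10}$$

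where $t_+=\max\{t,0\}$. Also $B\le1$ by (8). All costs therefore lie in $[0,1]$, and $v^0=-1$ satisfies (1).

We shall use three solutions, each with identical blocks.

- The point $\hat x$ has $x_0^+=x_1^+=0$ and $x_l^-=0$ for $l\ge2$. Then $p_0=b_{m+1}$, and $(c+qa)'\hat x=K(1+b_{m+1}^2+2q)$ by (9).
- The point $\bar x$ has $x_l^\pm=b_{l+1}$. It satisfies $(c+a)'\bar x\le2^{K+2}$.
- The point $\tilde x$ has all $x_l^-=0$. Then $p_0=1-b_{m+1}$, $c'\tilde x=Kb_{m+1}^2\le1$ and $a'\tilde x\ge2^K$. Hence $v\le2^{-K}$.

The starting ray is that of $x^0=(1-\omega)\hat x+\omega\bar x$, with $\omega=2^{-K}/n$.

### 5.2. Points that produce a bound

Suppose that $-\hat q\in I(x)$ with $\hat q\le1$, and let $s=s(-\hat q)$. Consider block $i$. Let $\pi_l$ be the multiplier of the equation in (7) whose left side is $p_l$, and put $y_l=(b_l-\pi_l)/2$. Lemma 2.2 gives

$$s_0^+=y_0-(1-2^i\hat q),\qquad s_0^-=y_0,\qquad s_l^\pm=y_l\mp(y_{l-1}-b_l)\quad(l\ge1). \tag{11}$$

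In particular all $y_l\ge0$. The $w$-components of $z=D^2s$ have a common value $z_w$, and $Nz_w\le s'\hat x=(c+\hat qa)'\hat x\le4K$. Applying (8) to $z$, we obtain

$$s_l^\pm(x_l^\pm)^2\le\kappa b_l. \tag{12}$$

Let $J_l$ be the interval with end points $p_l$ and $y_l$. Define

$$M_l=\max\{p_l,y_l\},\qquad d_l=\min\{2M_l,\sqrt{2\kappa b_l/M_l}\}.$$

The next lemma says that $p$ and $y$ are folded in nearly the same way.

5.2.1 *Lemma*: For each $l\ge1$, one of the two maps $T_l(\lambda)=\pm(\lambda-b_l)$ sends every point of $J_{l-1}$ to within distance $d_l$ of $J_l$.

Proof: Put $U=p_{l-1}-b_l$ and $V=y_{l-1}-b_l$, and drop the index $l$. Then $x^\pm=p\pm U$ and $s^\pm=y\mp V$, so $|U|,|V|\le M$. Either map thus achieves distance $2M$.

Let $\delta=\sqrt{2\kappa b_l/M}$, so that (12) reads $s^\pm(x^\pm)^2\le M\delta^2/2$. These conditions are invariant under $(U,V)\to(-U,-V)$. It suffices to show that $U,V\ge\min\{p,y\}-\delta$ for one choice of sign.

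If $y\ge p$, choose the sign so that $V\ge0$. Then $s^-\ge M$, and hence $p-U=x^-\le\delta$. Suppose that $p-V>\delta$. Then $p>\delta$, so $x^+=2p-x^-\ge p$. Also $s^+=y-V\ge y(p-V)/p$. This gives $s^+(x^+)^2>M\delta^2$, a contradiction.

If $p>y$, choose the sign so that $U\ge0$. Then $x^+\ge M$, so $s^+\le\delta^2/(2M)$. Since also $s^+\le2M$, we get $y-V=s^+\le\delta$. Suppose that $y-U>\delta$. Then $y>\delta$, so $s^-=2y-s^+\ge y$. Also $x^-=p-U\ge p(y-U)/y$. This gives $s^-(x^-)^2>M\delta^2$, again a contradiction. ∎

For $t\in[0,1]$ define

$$t_0=t,\qquad t_l=|t_{l-1}-b_l|,\qquad\theta(t)=\sum_{l=0}^m\sqrt{\kappa b_l/t_l}.$$

If $t$ is uniformly distributed on $[0,1]$, then $t_l$ is uniformly distributed on $[0,b_l]$. Therefore

$$\int_0^1\theta(t)\,dt=2(m+1)\sqrt\kappa=O(\nu). \tag{13}$$

5.2.2 *Lemma*: If $t\in[0,1]$ and $t\le1-2^i\hat q$, then $x_{i0}^+\ge2t-2b_m-61\theta(t)$.

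Proof: We may assume that $\theta=\theta(t)$ is finite. By (11), $y_0\ge t$, and then $x_0^-\le\sqrt{\kappa/t}\le\theta$ by (12). Since $x_0^+=2p_0-x_0^-$, it suffices to prove $t-p_0\le b_m+30\theta$. We may assume that $p_0<t$, so that $t\in J_0$. Let $R_l=d_1+\dots+d_l$, with $R_0=0$.

Follow any point of $J_0\cap[0,1]$ under $T_1,T_2,\dots$. By lemma 5.2.1 its $l$-th image is within $R_l$ of $J_l$, and so is at least $-R_l$. By induction this image is also at most $b_l+R_l$. The maps are isometries, so applying this to $t$ and $p_0$ gives

$$t-p_0\le b_m+2R_m.$$

It remains to show that $R_m\le15\theta$. We have $t_l=|T_l(t_{l-1})|$ and $J_l\subset[0,\infty)$, so by induction $t_l$ is within $R_l$ of $J_l$. Since $|\lambda-b_l|\le M_l$ on $J_{l-1}$, it follows that $t_l\le M_l+R_{l-1}$. Hence

$$t_l\ge2R_{l-1}\quad\text{implies}\quad M_l\ge t_l/2\quad\text{and}\quad d_l\le2\sqrt{\kappa b_l/t_l}.$$

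If the premise holds for all $l\ge1$, then $R_m\le2\theta$. Otherwise let $j$ be the first index where it fails. Then $R_{j-1}\le2\theta$ and $t_j\le4\theta$, so $\kappa b_j\le t_j\theta^2\le4\theta^3$. The definition of $d_l$ gives $d_l^3\le4\kappa b_l$. Consequently

$$\sum_{l\ge j}d_l\le\frac{16^{1/3}\,\theta}{1-2^{-1/3}}\le13\theta,$$

and $R_m\le15\theta$. ∎

5.2.3 *Lemma*: There is a function $E\ge0$ on $[0,1]$, independent of $x$, such that $\int_0^1E=O(K\nu)$ and

$$a'x\ge\phi'(q)-E(q)\qquad\text{whenever }q\in[0,1]\text{ and }-q\le\max I(x).$$

Proof: Define

$$E(q)=\sum_{i:\,2^iq<1}2^i\big[2b_m+61\,\theta(1-2^iq)\big].$$

The integral is bounded by (13) and $b_m\le n^{-1/2}$. For the inequality, take $\hat q=-\max I(x)\le q$. Apply lemma 5.2.2 with $t=1-2^iq$ to the blocks with $2^iq<1$, and use $x_{i0}^+\ge0$ in the others. ∎

### 5.3. The number of projections

5.3.1 *Theorem*: There is an absolute constant $C>0$ with the following property. Let $n$ be sufficiently large and $48\le L\le n^{1/3}$. Every run for (P2) from $(x^0,-1)$, standard or not, needs at least $C\sqrt{nL}/\log n$ projections to reach a point whose cost is at most $v+2^{-L}$.

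Proof: Up to a constant factor, $F(x,-q)$ equals

$$H(x,q)=\Gamma(x)\,(c+qa)'x,\qquad\Gamma(x)=\prod_{i,l,\pm}\big(2b_l/x_{il}^\pm\big)^{1/n}.$$

By (8), $\Gamma\ge1$. Thus $H(x,q)\ge\phi(q)$ for $q\ge0$, and the slope of $H(x,\cdot)$ is at least $a'x$.

(a) *The initial potential.* Each ratio $2b_l/x_{il}^\pm$ is at most $4/\omega$ at $x^0$. Since $K\le n^{1/3}$,

$$\log\Gamma(x^0)=O\big(K(K+\log n)\log n/n\big)=O(\nu).$$

Also $(c+a)'x^0\le3K+(K+4)/n$ and $\phi(1)=3K$. Hence

$$H(x^0,1)\le\phi(1)+O(K\nu)\le4K. \tag{14}$$

(b) *A small cost requires a good bound.* Suppose that $x=x^k$ has cost at most $v+2^{-L}$. Then $c'x\le2^{1-K}a'x$. If $x_{K-1,0}^+\ge1$, then $a'x\ge2^{K-1}$. Otherwise (9) gives $c'x\ge1/4$. In both cases $a'x\ge2^{K-3}$.

Since $H(x^k,q_k)\le4K$ and $K\ge48$, we obtain

$$q_k\le32K\,2^{-K}\le q_*:=2^{-K/2}.$$

(c) *The available potential.* Define a step function on $(q_*,1]$ by $\psi(q)=a'x^j$ for $q_{j+1}<q\le q_j$. Lowering $q$ at a fixed point reduces $H$ at a rate of at least $\psi$, and the internal algorithm never increases $H$. When $q$ passes $q_*$, the value of $H$ is still at least $\phi(q_*)$. By (14),

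$$\int_{q_*}^1(\psi-\phi')\,dq\le O(K\nu). \tag{15}$$

(d) *The potential used by the jumps.* Cut $(q_*,1]$ at the points $q_j$ and at the powers of two. This produces at most $k+K$ pieces. Consider a piece $Q\subset[2^{-i-1},2^{-i}]$ of length $\Delta$, with left half $Q_1$ and right half $Q_2$. On $Q$ the function $\psi$ is constant, and $\psi\ge\phi'-E$ by lemma 5.2.3. Moreover $\phi''\le-2\cdot4^i$ in its interior. Therefore

$$\int_Q(\psi-\phi')\ge\int_{Q_1}\phi'-\int_{Q_2}\phi'-2\int_{Q_1}E\ge\tfrac12(2^i\Delta)^2-2\int_QE.$$

The numbers $2^i\Delta$ add up to $K/4$. Summing over the pieces, and using Cauchy–Schwarz, (15) and lemma 5.2.3, we find

$$\frac{K^2}{32(k+K)}\le O(K\nu).$$

Hence $k+K=\Omega(\sqrt{nK}/\log n)$. The term $K$ is negligible because $K\le n^{1/3}$, and $K\ge L/2$ completes the proof. ∎

## 6. Conclusions

We asked how many projections can be saved by the freedom to choose the internal algorithm. The answers are as follows.

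(i) For the master algorithm of [9], on compact problems normalized by (1), the best internal algorithm needs $\Theta(\sqrt n\,L)$ projections in the worst case, for large $n$ and $48\le L\le n$. At $L=n$ this is of order $n^{3/2}$, well above the number of variables.

(ii) Accurate minimization of the potential is optimal for this count, up to a constant factor. No other choice of directions, and no balance between cost and potential, improves the order.

(iii) Solving the relaxed problem in every iteration still requires $\Omega(\sqrt{nL}/\log n)$ projections for $48\le L\le n^{1/3}$. For fixed $L$ this is sharp up to the logarithm. For growing $L$ we have not closed the gap with theorem 4.2.

(iv) The obstruction comes from scaling at a feasible point. Indeed, let $u_1<u_2<v$, and let $x^{(1)},x^{(2)}$ minimize $F(\cdot,u_1)$ and $F(\cdot,u_2)$. Their slacks satisfy $x_j^{(i)}s_j^{(i)}=\mu_i>0$. The scaling $D=diag\big(\sqrt{x_j^{(1)}x_j^{(2)}}\big)$ gives $D^2s^{(1)}=\mu_1x^{(2)}$ and $D^2s^{(2)}=\mu_2x^{(1)}$, both in $Null(A)$. Hence $c_p-u_ia_p=Ds^{(i)}>0$, and this single projection covers all of $[u_1,u_2]$. Finding such a scaling is as hard as solving the problem to that accuracy. It shows, however, that the estimates above do not extend to master algorithms with arbitrary scalings.
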